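\documentclass[journal]{IEEEtran}
\usepackage{amssymb, amsmath}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathrm T}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Ev}{\mathcal E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{A Short Proof of Achievability in\\ Sparse Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the result of Tune, Bhaskaran and
Hanly that, in the linear sparsity regime, $O(k)$ noisy subgaussian
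measurements suffice to recover the support of a $k$-sparse signal. The
measurement matrix is handled by an induction on the rank of a projection and
one use of Bessel's inequality. No singular value estimate, net, or
concentration inequality for subgaussian quadratic forms is needed. The proof
covers all three error metrics and both sparsity regimes, and requires only
finite variance. For exact recovery in the linear regime, it shows that
$c_1k$ measurements suffice for every $c_1>1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Support recovery is the problem of locating the nonzero entries of a signal
$\bx\in\Real^n$ from the observation
\begin{equation}
\by=\bA\bx+\bz .
\end{equation}
Here $\bA\in\Real^{m\times n}$ is known to the decoder, and
$\bz\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $\bA$. We write
$\I$ for the support of $\bx$, and put $k=|\I|$, $P=\|\bx\|^2$ and
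$\mu=\min_{j\in\I}|x_j|$. Norms are Euclidean and logarithms are natural. The
noise level $\sigma>0$ is fixed, while $k,n\to\infty$ in one of two regimes:
\begin{itemize}
\item \textbf{Sublinear}: $k=o(n)$;
\item \textbf{Linear}: $k=\lfloor\rho n\rfloor$ with $0<\rho<1$ fixed.
\end{itemize}
A decoder returns a set $\J$ of $k$ indices. For fixed
$\alpha,\delta\in(0,1)$, there are three criteria for success \cite{AT}:
\begin{itemize}
\item \textbf{Error metric 1}: $\J=\I$;
\item \textbf{Error metric 2}: $|\I\setminus\J|<\alpha k$;
\item \textbf{Error metric 3}: $\sum_{j\in\I\setminus\J}x_j^2<\delta P$.
\end{itemize}

The entries of $\bA$ are i.i.d.\ copies of a fixed random variable $a$ with
mean zero and variance one. This is the scaling of \cite{AT} and of the
proofs in \cite{TBH}. Entries of variance $1/m$, as in the introduction of
\cite{TBH}, amount to replacing $\bx$ by $\bx/\sqrt m$.

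\begin{defn}
The ensemble is \emph{subgaussian} if, for some $B>0$, the bound
$\Pr(|a|\ge t)\le2e^{-t^2/B^2}$ holds for every $t>0$.
\end{defn}

The main result of Tune, Bhaskaran and Hanly \cite{TBH} is that the Gaussian
achievability theorems of Ak\c{c}akaya and Tarokh
\cite[Theorems 2.1, 2.5, 2.9]{AT} hold for subgaussian ensembles. In the
linear regime, $m=O(k)$ measurements suffice for metric 1 if
$k\mu^4/\log k\to\infty$, for metric 2 if $k\mu^2$ and $P$ are constant, and
for metric 3 if $P$ is constant. In the sublinear regime the number becomes
$O(k\log(n-k))$.

Section~\ref{sec:ach} proves this from three short lemmas. The idea is that
the residual of a wrong support does not have to concentrate. It only has to
avoid being small, and this can be checked one row of $\bA$ at a time.
Section~\ref{sec:ens} is a refinement for metric 3, after which none of the
constants in the number of measurements depends on the ensemble. The converse
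bounds of \cite{TBH} are separate results and are not treated here.

\section{Achievability}
\label{sec:ach}

Let $p_{err}$ be the probability, over $\bA$ and $\bz$, that the decoder
fails. Put $\lambda=\min\{\mu^2,1\}$ for metric 1, and $\lambda=1$ for
metrics 2 and 3.

\begin{thm}[Achievability]
\label{thm:main}
Let $a$ have mean zero and variance one, and fix $\kappa>0$. For a sequence
of $k$-sparse signals with $k\to\infty$, a decoder attains
$p_{err}\le e^{-\Omega(m\lambda)}\to0$ in each of the following cases.
\begin{enumerate}
\item Metric 1: $k=\lfloor\rho n\rfloor$, $k\mu^2/\log k\to\infty$ and
$m\ge c_1k$, where $c_1>1$ is any constant.
\item Metric 1: $k\mu^2\ge\kappa$ and $m\ge c_1'k\log n$.
\item Metric 2: $k\mu^2\ge\kappa$ and $m\ge c_2k\log(2en/k)$.
\item Metric 3: $P$ is constant and $m\ge c_3k\log(2en/k)$.
\end{enumerate}
The constants $c_1'(\kappa,\sigma)$, $c_2(\alpha,\kappa,\sigma)$ and
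$c_3(\delta,P,\sigma)$ do not depend on the law of $a$. The constant in the
error exponent may depend on it.
\end{thm}

Since $\min\{\mu^2,1\}\ge\min\{\mu^4,1\}$, case 1 contains the subgaussian
form of \cite[Theorem 2.1]{TBH}. In the linear regime, cases 3 and 4 give
$m=O(k)$ with exponentially small error. In the sublinear regime, cases 2--4
give $m=O(k\log(n-k))$.

Let $\Pi_\J$ be the orthogonal projection onto the span of the columns
$\mathbf a_j$, $j\in\J$, which need not be linearly independent. Put
$\Pi_\J^\bot=\mathbf I-\Pi_\J$ and $R_\J=\|\Pi_\J^\bot\by\|^2$. We use the
least squares decoder, which returns a set of size $k$ minimizing $R_\J$.
(The joint typicality decoder of \cite{AT,TBH} is covered in the Appendix.)
It can return $\J$ only on the event
\[
\Ev_\J=\{R_\J\le R_\I\},
\]
so $p_{err}$ is at most the sum of $\Pr(\Ev_\J)$ over the sets $\J$ that
fail the criterion.

\subsection{Proof of Achievability}

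We average first over the noise, then over the rows of $\bA$, and finally
over the entries of one row. The first step is \cite[Theorem 1]{Rad}, with
different constants and a shorter proof.

\begin{lem}
\label{lem:noise}
If $|\J|=k$ and $d=|\I\setminus\J|$, then
\[
\Pr(\Ev_\J\mid\bA)\le
2^d\exp\left(-\frac{\|\Pi_\J^\bot\bA\bx\|^2}{16\sigma^2}\right).
\]
\end{lem}

\begin{IEEEproof}
The projection $\bQ=\Pi_{\I\cup\J}-\Pi_{\I\cap\J}$ has rank at most $2d$. Its
range contains the ranges of the projections $\bQ_\I=\Pi_{\I\cup\J}-\Pi_\I$
and $\bQ_\J=\Pi_{\I\cup\J}-\Pi_\J$. Subtracting
$\|\Pi_{\I\cup\J}^\bot\by\|^2$ from both residuals shows that, on $\Ev_\J$,
we have $\|\bQ_\J\by\|\le\|\bQ_\I\by\|=\|\bQ_\I\bz\|$. Hence, on this event,
\[
\|\Pi_\J^\bot\bA\bx\|=\|\bQ_\J(\by-\bz)\|\le2\|\bQ\bz\| .
\]
Now apply Markov's inequality to $\exp(\|\bQ\bz\|^2/4\sigma^2)$, whose mean
is $2^{\operatorname{rank}(\bQ)/2}\le2^d$.
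\end{IEEEproof}

The next lemma reduces the problem to one dimension. The splitting of the
projection is the one in \cite[Proposition 6.4]{RVball}.

\begin{lem}
\label{lem:proj}
Let $\bw\in\Real^m$ have independent coordinates, and suppose that
$\E e^{-(w_i+b)^2}\le q\le1$ for all $i$ and all $b\in\Real$. Then, for every
fixed orthogonal projection $\Pi$ of rank $r$,
\[
\E e^{-\|\Pi\bw\|^2}\le q^{\,r(r+1)/(2m)} .
\]
\end{lem}

\begin{IEEEproof}
We use induction on $r$, the case $r=0$ being trivial. Since $\Pi$ has trace
$r$, some diagonal entry $t=\Pi_{ii}$ lies in $[r/m,1]$. Then
$\bu=\Pi\mathbf e_i/\sqrt t$ is a unit vector with $u_i=\sqrt t$, and
$\Pi'=\Pi-\bu\bu^\T$ is an orthogonal projection of rank $r-1$ with
$\Pi'\mathbf e_i=0$. Thus
\[
\|\Pi\bw\|^2=(\bu^\T\bw)^2+\|\Pi'\bw\|^2=t(w_i+b)^2+\|\Pi'\bw\|^2,
\]
where $b$ and $\Pi'\bw$ depend only on the coordinates other than $w_i$.
Given those coordinates, Jensen's inequality bounds the mean of
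$e^{-t(w_i+b)^2}$ by $q^t\le q^{r/m}$. Apply the induction hypothesis to
$\Pi'$.
\end{IEEEproof}

The ensemble enters through a single number $\tau$. Let $a'$ be an
independent copy of $a$, and put $\xi=|a-a'|/2$. The function
$v\mapsto\E[\xi\tanh(v\xi)]$ is increasing, vanishes at $0$, and has slope
$\E\xi^2=1/2$ there. So, for some $\tau>0$, it is at least
$\frac14\min\{v,\tau\}$ for all $v\ge0$. For any real $b$, one of $|a-b|$ and
$|a'-b|$ is at least $\xi$, and therefore
\begin{equation}
\E\big[|a-b|\tanh(v|a-b|)\big]\ge\tfrac18\min\{v,\tau\},\quad v\ge0 .
\label{eq:tau}
\end{equation}
Define $h(v)=2^{-10}\min\{v^2,\tau^2\}$.

\begin{lem}
\label{lem:row}
Let $a_1,\dots,a_d$ be independent copies of $a$, and let
$W=b+\sum_jv_ja_j$ with $b,v_j\in\Real$. Then
\[
\E e^{-W^2}\le\Big(1+\sum_jh(v_j)\Big)^{-1/2}.
\]
\end{lem}

\begin{IEEEproof}
Since $\cosh w\le e^{w^2/2}$, it suffices to bound $p=\E\sech^2W$. Fix $j$,
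take a fresh copy $a_j'$, and put $D=a_j'-a_j$. As $\E a_j'=0$, we have
$\E[a_j\tanh W]=-\E[D\tanh W]$. Exchanging $a_j$ and $a_j'$ sends $(D,W)$ to
$(-D,W+v_jD)$. Averaging the two expressions and using the addition formula
for $\tanh$ gives
\begin{align*}
\E[a_j\tanh W]
&=\tfrac12\E\big[D\big(\tanh(W+v_jD)-\tanh W\big)\big]\\
&=\tfrac12\E\left[\frac{D\tanh(v_jD)\sech^2W}{1+\tanh W\tanh(v_jD)}\right].
\end{align*}
The numerator has constant sign and the denominator lies in $(0,2)$.
Integrating over $a_j'$ by \eqref{eq:tau}, we get
$|\E[a_j\tanh W]|\ge\frac{p}{32}\min\{|v_j|,\tau\}$. The $a_j$ are
orthonormal, so Bessel's inequality yields
\[
p^2\sum_jh(v_j)\le\E\tanh^2W=1-p\le1-p^2 .
\]
Solving for $p$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put
\[
N=\frac{(m-k)^2}{4m},\quad
s_\J=\sum_{j\in\I\setminus\J}h\Big(\frac{x_j}{4\sigma}\Big),\quad
\nu=h\Big(\frac{\mu}{4\sigma}\Big).
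\]
The vector $\bw=\frac1{4\sigma}\sum_{j\in\I\setminus\J}x_j\mathbf a_j$ has
independent coordinates and is independent of $\Pi_\J^\bot$. This projection
has rank at least $m-k$, and $\Pi_\J^\bot\bA\bx=4\sigma\Pi_\J^\bot\bw$. The
three lemmas, with $q=(1+s_\J)^{-1/2}$, therefore give
\begin{equation}
\Pr(\Ev_\J)\le2^{d}(1+s_\J)^{-N},\qquad d=|\I\setminus\J| .
\label{eq:pair}
\end{equation}

Split the sets $\J\ne\I$ at a level $L>0$. There are at most $(en/k)^k$ sets
in all, so
\begin{equation}
\sum_{s_\J\ge L}\Pr(\Ev_\J)\le(2en/k)^k(1+L)^{-N}.
\label{eq:far}
\end{equation}
If $s_\J<L$, then $\log(1+s_\J)\ge s_\J/(1+L)\ge d\nu/(1+L)$. At most
$(k(n-k))^d\le(n^2/2)^d$ sets have a given $d$, so
\begin{equation}
\sum_{0<s_\J<L}\Pr(\Ev_\J)\le\sum_{d\ge1}\big(n^2e^{-N\nu/(1+L)}\big)^d .
\label{eq:near}
\end{equation}
It remains to choose $L$.

\emph{Case 1.} Here $N\ge\eta m$ with $\eta=(1-1/c_1)^2/4$. Since $n/k$ is
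bounded, we can fix $L$ with $(1+L)^{\eta/2}\ge2en/k$. Then \eqref{eq:far} is
at most $(1+L)^{-\eta m/2}$. Also $N\nu=\Omega(m\lambda)$ and
$m\lambda/\log n\to\infty$, so \eqref{eq:near} is $e^{-\Omega(m\lambda)}$.

In the other cases we take $m\ge2k$, so that $N\ge m/16$. Then
\eqref{eq:far} is at most $(1+L)^{-m/32}$ provided that
\begin{equation}
m\ge\frac{32\,k\log(2en/k)}{\log(1+L)} .
\label{eq:m}
\end{equation}
Note also that $k\mu^2\ge\kappa$ implies
$k\nu\ge\kappa':=2^{-14}\kappa/\sigma^2$ for large $k$.

\emph{Case 2.} Take $L=1$ and $c_1'=\max\{64,128/\kappa'\}$. For large $k$,
\eqref{eq:m} holds and $n^2\le e^{m\nu/64}$. Hence \eqref{eq:near} is at most
$\sum_{d\ge1}e^{-dm\nu/64}=e^{-\Omega(m\lambda)}$, which tends to zero.

\emph{Case 3.} A failing set has $s_\J\ge\alpha k\nu\ge\alpha\kappa'$. Use
\eqref{eq:m} with $L=\alpha\kappa'$.

\emph{Case 4.} Put $\theta=4\sigma\tau$. If a failing set misses no
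coefficient with $|x_j|>\theta$, then
\begin{equation}
s_\J\ge2^{-14}\delta P/\sigma^2 .
\label{eq:light}
\end{equation}
Otherwise $s_\J\ge2^{-10}\tau^2$. Using \eqref{eq:m} with $L$ the smaller of
these two numbers proves case 4 with $c_3$ depending also on $\tau$.
Section~\ref{sec:ens} removes this dependence.
\end{IEEEproof}

\begin{rem}
\label{rem:short}
For a subgaussian ensemble, if the constants may depend on $B$, one line can
replace \eqref{eq:tau} and Lemma~\ref{lem:row}. Let $V=\sum_jv_j^2$ and
$K=\max\{3,\E a^4\}$, and let $W'$ be an independent copy of $W$. For
$0\le t\le1$,
\[
(\E e^{-W^2})^2\le\E e^{-t(W-W')^2/2}\le1-tV+\tfrac12Kt^2V^2 .
\]
Taking $tV=\min\{V,1/K\}$ gives $q=\exp(-\frac14\min\{V,1/K\})$ in
Lemma~\ref{lem:proj}.
\end{rem}

\section{Dependence on the Measurement Ensemble}
\label{sec:ens}

The number $\tau$ entered $c_3$ only through coefficients larger than
$\theta$. These can be found beforehand by the median-of-means method, which
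is also used for support recovery in \cite{NT}.

\begin{lem}
\label{lem:screen}
Let $P$ be constant. One can compute from $(\bA,\by)$ a set $\mathcal H$ such
that, with probability at least $1-ne^{-\Omega(m)}$,
\[
\{j:|x_j|>\theta\}\subseteq\mathcal H\subseteq\I .
\]
\end{lem}

\begin{IEEEproof}
Write $A_{ij}y_i=x_jA_{ij}^2+A_{ij}(y_i-x_jA_{ij})$. Here $|x_j|\le\sqrt P$,
and the last term has mean zero and variance at most $P+\sigma^2$. Call an
average of $A_{ij}y_i$ over a block of rows \emph{accurate} if it is within
$\theta/2$ of $x_j$. By the law of large numbers for $a^2$ and Chebyshev's
inequality, some block length $\ell$, independent of $j$ and $n$, gives
accuracy with probability at least $15/16$.

Form $M=\lfloor m/\ell\rfloor$ disjoint blocks. Put $j$ in $\mathcal H$ if
more than half of its averages exceed $\theta/2$ in absolute value. Both
inclusions hold if, for every $j$, more than half of the averages are
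accurate. For a given $j$, this fails with probability at most
$2^M16^{-M/2}=2^{-M}$.
\end{IEEEproof}

In case 4 we have $m/\log n\to\infty$, so the inclusions fail with
probability $e^{-\Omega(m)}$. Let the decoder minimize $R_\J$ only over sets
containing $\mathcal H$. When the inclusions hold, $\I$ is a candidate and
every failing candidate satisfies \eqref{eq:light}. We may thus use
\eqref{eq:m} with $L=2^{-14}\delta P/\sigma^2$. This completes the proof of
Theorem~\ref{thm:main}.

\begin{rem}
\label{rem:false}
The error exponent does depend on the ensemble. For this reason the
intermediate bound in \cite[Lemma 2.6 and Theorem 2.7]{TBH}, which has the
Gaussian constants, does not hold as stated. Let $a=\pm10$ with probability
$1/200$ each, and $a=0$ otherwise. Take $m=2k$, $\I\setminus\J=\{i\}$,
$x_i=\sigma$, and typicality tolerance $\sigma^2/4$. That bound says that
$\J$ is typical with probability at most $2e^{-k/32}$. But $\mathbf a_i=0$
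with probability $0.99^{2k}>e^{-k/49}$. Given this event, $\J$ is typical
with probability tending to one, by the estimates used for $\I$ in the
Appendix. Inequality \eqref{eq:pair} takes the place of that bound.
\end{rem}

\section{Related Work}

The argument of \cite{TBH} draws on four outside sources: the smallest
singular value theorem of \cite{RVsing}, an estimate of Mikosch for
subgaussian quadratic forms, the tail bounds of Birg\'e and Massart, and the
summation over supports in \cite{AT}, which takes three further lemmas. The
proof above uses none of them.

The least squares decoder was analyzed for Gaussian matrices by Wainwright
\cite{Wain} and Rahnama Rad \cite{Rad}. Our outline is closest to
\cite{Rad}, where the Gaussian analogue of \eqref{eq:pair} comes from the
chi-squared law and the non-Gaussian case is posed as a problem.

The shortest earlier routes to the subgaussian case that we know combine
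such an analysis with one of two tools. The first is the Hanson--Wright
inequality \cite{RVhw}, for which recent proofs appear in \cite{Zie,Tilt}.
The second is a lower bound on the singular values of all submatrices with
$2k$ columns, as used in \cite{ASZ}; it is usually proved by concentration
and a net. Applied directly, both give a constant $c_1$ that depends on $B$.
At that strength, the induction in Lemma~\ref{lem:proj} and the line in
Remark~\ref{rem:short} replace the whole tool. Lemma~\ref{lem:row} then frees
$c_1$ from the ensemble. Ndaoud and Tsybakov \cite{NT} treat subgaussian
matrices with a polynomial time decoder, relying on estimation bounds for
Square-Root SLOPE.

It is known that lower bounds for random matrices need only weak moment
assumptions \cite{LM,Tikh}. The result closest to Lemma~\ref{lem:proj} is the
small ball bound of Rudelson and Vershynin \cite[Corollary 1.4]{RVball}. They
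split off a coordinate when the projection has a large diagonal entry, and
otherwise use Fourier analysis and the Brascamp--Lieb inequality. Our
observation is that, for the Laplace transform, Jensen's inequality gains
from every diagonal entry, so the second case is not needed.

Lemma~\ref{lem:row} is a form of the Kolmogorov--Rogozin inequality
\cite{Rog} that remains nontrivial for small coefficients. Its proof adapts
the standard bound on the total influence of a monotone Boolean function
\cite[Chapter 2]{OD}, using the usual device of resampling one coordinate.

Finally, the necessary conditions of \cite{WWR} for exact recovery, as quoted
in \cite[Theorem 4]{Rad}, include $m\ge k$ and
$m=\Omega(\sigma^2\mu^{-2}\log(n-k))$. Thus $c_1$ cannot be taken below one,
and case 2 needs a lower bound on $k\mu^2$.

\section{Conclusion}

The achievability results of \cite{TBH} follow from the single estimate
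\eqref{eq:pair}, whose proof rests on the inequalities of Markov, Jensen and
Bessel. Subgaussian tails play no role in it. We have not optimized the
numerical constants in cases 2--4, and the decoder is still an exhaustive
search.

\section*{Appendix}

We show that the same lemmas handle joint typicality. Given $0<t\le1$, a set
$\J$ of size $k$ is \emph{typical} with tolerance $t\sigma^2$ if its columns
are linearly independent and $|R_\J-(m-k)\sigma^2|<t\sigma^2m$. The decoder
returns any typical set. For metric 3, candidates may be restricted as in
Section~\ref{sec:ens}.

By Lemmas~\ref{lem:proj} and \ref{lem:row}, a given column lies in the span
of $k-1$ given other columns with probability at most $(1+h(1))^{-N}$. When
the columns indexed by $\I$ are linearly independent, $R_\I/\sigma^2$ is
$\chi^2_{m-k}$. Chernoff's bound, with $\E e^{u(\chi_1^2-1)}\le e^{2u^2}$ at
$u=\pm t/4$, now gives
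\[
\Pr(\I\text{ is not typical})\le k(1+h(1))^{-N}+2e^{-t^2m/8}.
\]

If $\I$ and $\J$ are both typical, then $R_\J\le R_\I+2t\sigma^2m$. In the
notation of Lemma~\ref{lem:noise}, this implies
\begin{align*}
\|\Pi_\J^\bot\bA\bx\|^2&\le2\|\bQ_\J\by\|^2+2\|\bQ_\J\bz\|^2\\
&\le4\|\bQ\bz\|^2+4t\sigma^2m .
\end{align*}
So \eqref{eq:pair}, \eqref{eq:far} and \eqref{eq:near} hold for these events
with an extra factor $e^{tm/4}$. Take $t$ to be a sufficiently small constant
multiple of $\lambda$. In each case of Theorem~\ref{thm:main} we obtain
\[
p_{err}\le e^{-\Omega(m\lambda)}+2e^{-\Omega(m\lambda^2)} .
\]
This is exponentially small for metrics 2 and 3. For metric 1 it tends to
zero once $m\mu^4\to\infty$, which holds under the hypothesis of
\cite{AT,TBH}.

\end{document}
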